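# The Most Accurate Rule for Differentially Private Rank Aggregation: Noisy Histograms and Optimal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A histogram of ballots released with noise can be aggregated by any ranking rule, but rules differ in how often the noise changes their output. This paper identifies the most accurate rule when profiles are uniformly distributed. Let the number $M$ of candidates exceed a constant, and let the number $N$ of voters grow. We show that, for independent symmetric noise $Z_i$, the smallest error rate of an anonymous, neutral and scale invariant rule is asymptotic to $(M!-1)\mathbb E|Z_1-Z_2|/(2N)$. Up to relabeling its outputs, the only optimal rule returns the most frequent ballot. The proof solves an isoperimetric problem: for all large $k$, the Voronoi partition is the unique least-area partition of the regular simplex with $k$ vertices into $k$ cells of equal volume.

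## I. Introduction

Ranked ballots reveal opinions that voters may wish to keep private. A curator can protect them by adding noise to the number of ballots of each type and publishing the result. The release is differentially private [1], [2], and its users are free to choose how to aggregate it.

Shang, Wang, Cuff and Kulkarni [3] proposed this scheme and measured its accuracy by the probability that the aggregated ranking changes. For uniformly distributed profiles and Gaussian noise, they bounded this error rate by $O\big(M^2M!\sqrt{\ln N\ln(2/\delta)}/(\epsilon N)\big)$ for every positional rule. Their analysis leaves open how small the error rate can be, and which rule makes it smallest. Later work fixes the rule and designs a mechanism for it. Private approximations of the Kemeny ranking are given in [4]–[6], and the margin needed to publish the winner of several common rules is studied in [7].

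The search for the rule least affected by noise is familiar from the setting of independent votes [8], [9]. For small noise it becomes a problem of partitioning a space with the least boundary. This problem is solved for Gaussian space in [10], and for spheres in recent work (see [11] and its references). The model of [3] leads instead to the simplex, where the extremal partition depends on the corners and is not identified by a curvature bound.

The closest result is due to Mirzakhani and Vondrák [12]. They proved that the Voronoi partition has the least area among partitions in which the $i$th cell avoids the facet opposite the $i$th vertex. In voting terms, the rule must output a ranking that somebody submitted. Borda count and the Kemeny rule both violate this condition, and neutrality only implies that the cells have equal volumes.

In this paper, we prove optimality under the volume condition alone. The contributions are the following:

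- For all sufficiently large $k$, the least-area partition of the regular simplex with $k$ vertices into $k$ equal volumes is determined, with uniqueness (Theorem 1).
- For all sufficiently large $M$, the optimal asymptotic error rate over all neutral rules is determined, with its exact constant (Theorem 2). The same rule is optimal for Gaussian noise, Laplace noise and every other integrable symmetric noise.
- Reporting only a winner is shown to have the same optimal error rate, up to a factor tending to one as $M$ grows (Theorem 3).

The threshold on $M$ given by the proof is large, and we do not compute it. Exact optimality for small $M$ remains open.

Section II describes the model. Section III develops the geometry and proves the theorems. Section IV compares the optimum with positional rules, and Section V concludes.

## II. Private Rank Aggregation

### A. Ranking Rules: Definitions and Notations

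There are $M\ge3$ candidates and $N$ voters. Number the $k=M!$ rankings by $[k]=\{1,\dots,k\}$, and let $q\in\mathbb R^k$ be the histogram of the ballots. A *rule* is a Borel map $g:\mathbb R^k\to[k]$ with $g(\alpha q)=g(q)$ for $\alpha>0$. Thus all rules are anonymous and scale invariant. As in [3], the normalized profile $v=q/N$ is uniform on the rank simplex
$$\mathcal V=\Big\{v\in\mathbb R^k: v_i\ge0,\ \sum_i v_i=1\Big\}.$$

A rule is *neutral* if it commutes with permutations of the candidates outside a null set of ties. It is *balanced* if $g(v)$ is uniform on $[k]$. Neutral rules are balanced, since permutations of the candidates act transitively on rankings.

The *modal rule* is $g^*(q)=\arg\max_i q_i$. It was introduced in [13] for recovering a true ranking from noisy votes.

### B. Differential Privacy

Two datasets are neighbors if one is obtained from the other by adding a ballot.

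**Definition 1** [2]**.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal M(A)\in S]\le e^\epsilon\Pr[\mathcal M(A')\in S]+\delta$ for all neighbors $A,A'$ and all events $S$.

### C. Noisy Histogram Algorithms

The curator releases $q+Z$. We assume that the $Z_i$ are independent, identically distributed and symmetric, with $0<\mathbb E|Z_1|<\infty$. Put
$$G=\mathbb E|Z_1-Z_2|.$$
Gaussian noise of variance $\sigma^2=2\ln(2/\delta)/\epsilon^2$ is $(\epsilon,\delta)$-private for $\epsilon\le1$ [2], and has $G=2\sigma/\sqrt\pi$. Laplace noise of scale $1/\epsilon$ is $(\epsilon,0)$-private [1], and has $G=3/(2\epsilon)$.

**Definition 2** [3]**.** The error rate of $g$ is $P_e^M(g,N)=\Pr[g(v)\ne g(v+Z/N)]$.

## III. Optimal Error Bounds

In this section, we express the error rate as the cost of a partition, and then minimize the cost.

### A. Geometric Perspective of General Ranking Systems

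Put $n=k-1$ and $x=nv$. Let $\Omega$ be the relative interior of $n\mathcal V$. Let $\mu$ be its uniform probability measure, and $\mu_j$ the uniform probability measure on the facet $x_j=0$. Then $\mu(x_j>t)=(1-t/n)^n\le e^{-t}$. We write $|x|$ for the Euclidean norm and $\max x$ for the largest coordinate. Gradients, normals and vector fields on $\Omega$ have coordinate sum zero.

We use the standard theory of sets of finite perimeter [14], and ignore null sets. Let $\lambda$ be surface area divided by the volume of $\Omega$. For $B\subset\Omega$, let $\partial B$ be its reduced boundary inside $\Omega$, and $\nu$ its *inner* unit normal. Put
$$\operatorname{Per}(B)=\lambda(\partial B),\qquad \|B\|=\mu(B)+\operatorname{Per}(B).$$
With traces on the facets, the divergence theorem reads
$$\int_{\partial B}Y\cdot\nu\,d\lambda=-\int_B\operatorname{div}Y\,d\mu-\sum_j\int_BY_j\,d\mu_j. \tag{1}$$
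We often cut $B$ along a level set of a locally Lipschitz function $f$. By the coarea formula, every interval of length $L$ contains a level for which the cut has area at most $L^{-1}\int_B|\nabla f|\,d\mu$.

We also use the Kannan–Lovász–Simonovits inequality for the regular simplex, due to Barthe and Wolff [15]. For an absolute constant $c>0$,
$$\operatorname{Per}(B)\ge c\min\{\mu(B),1-\mu(B)\}. \tag{2}$$

Fix $\kappa\in(0,1]$ and define
$$\phi(w)=(1-\kappa)(\max w-\min w)+\kappa\sqrt2\,|w|.$$
On unit vectors, $\kappa\sqrt2\le\phi\le\sqrt2$. The *cost* $\mathcal P$ of a finite partition is the integral of $\phi(\nu)\,d\lambda$ over its interfaces, each counted once. It is infinite if a cell has infinite perimeter. For $\kappa=1$, it is $\sqrt2$ times the total area.

From now on, $c$ and $C$ denote positive constants depending at most on $\kappa$. In the lemmas, $k$ is sufficiently large in terms of $\kappa$ and any parameter in the statement.

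Define the vector fields $d_j(x)=e_j-x/n$ for $j\in[k]$, and $d_0=0$. For $j\in[k]$ we have $\operatorname{div}d_j=-1$, so
$$\int_{\partial B}d_j\cdot\nu\,d\lambda=\mu(B)-\mu_j(B). \tag{3}$$
If $\psi(0)=0$, the field $Y_\psi=\sum_l\psi(x_l)d_l$ has no facet terms in (1), and
$$\operatorname{div}Y_\psi=\sum_l\big[\psi'(x_l)(1-x_l/n)-\psi(x_l)\big]. \tag{4}$$

The modal rule gives the Voronoi partition, whose normals are $r_{jl}=(e_j-e_l)/\sqrt2$. We measure deviation from these normals by
$$t_j(\nu)=\min_{l\ne j}|\nu-r_{jl}|,\qquad D_j(B)=\int_{\partial B}t_j(\nu)^2\,d\lambda.$$

An *indexed partition* gives each piece $U$ an index $j(U)\in\{0,\dots,k\}$, with $\max x\le n/10$ on pieces of index $0$. Its *excess* $\mathcal E$ is the integral over its interfaces of
$$\phi(\nu)-(d_j-d_l)\cdot\nu, \tag{5}$$
where $\nu$ points from the piece of index $l$ into the piece of index $j$. The next statement is a paired calibration in the sense of Lawlor and Morgan [16].

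**Proposition 1.** *The integrand (5) is at least $c|\nu-r_{jl}|^2$ if $j,l$ are distinct and nonzero, and at least $c$ otherwise. Moreover,*
$$\mathcal E=\mathcal P-\sum_{j(U)\ne0}\big(\mu(U)-\mu_{j(U)}(U)\big), \tag{6}$$
$$\sum_{j(U)\ne0}D_{j(U)}(U)+\sum_{j(U)=0}\operatorname{Per}(U)\le C\mathcal E. \tag{7}$$

*Proof.* The vector $d_j-d_l$ is a difference of two probability vectors. Its product with $\nu$ is therefore at most $\max\nu-\min\nu$, and (5) is at least $\kappa(\sqrt2-(d_j-d_l)\cdot\nu)$. For distinct nonzero indices this equals $\kappa|\nu-r_{jl}|^2/\sqrt2$. In the other cases $|d_j-d_l|^2\le1.1$. This proves the first claim and (7). Summing (3) gives (6). ∎

In particular, the Voronoi partition has $\mathcal E=0$ and $\mathcal P=1$.

**Proposition 2.** *There is a $\kappa\in(0,1]$, depending on the law of $Z_1$ but not on its scale, such that*
$$\liminf_{N\to\infty}NP_e^M(g,N)\ge\frac{nG}{2}\,\mathcal P,$$
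*where $\mathcal P$ is the cost of the partition of $\Omega$ by the value of $g$. For $g^*$, the limit exists and equals $nG/2$.*

*Proof.* We first show that, for a suitable $\kappa$,
$$\mathbb E|w\cdot Z|\ge\tfrac G2\phi(w)\qquad(w\in\mathbb R^k). \tag{8}$$
For Gaussian noise this is an equality with $\kappa=1$. In general, let $|w|=1$, and let $a\neq b$ index a largest and a smallest coordinate. Write $w=\alpha(e_a-e_b)+w'$ with $w'_a=w'_b$. Then $\phi(w)\le2\alpha+\sqrt2\kappa|w'|^2$. Exchanging $Z_a$ and $Z_b$ gives
$$\mathbb E|w\cdot Z|=\alpha G+\mathbb E\big(|w'\cdot Z|-\alpha|Z_a-Z_b|\big)_+.$$

Choose $c_0>0$ with $\Pr[c_0\le Z_1\le2c_0]>0$. The constants $c_1,c_2,c_3$ below depend only on the noise. Dividing $[c_0,2c_0]$ into $\lceil1/t\rceil$ equal parts shows that, for $0<t\le1$, the event
$$Z_a,Z_b\in[c_0,2c_0],\qquad |Z_a-Z_b|\le c_0t$$
has probability at least $c_1t$. Independently, with probability at least $c_1$, the sum $\sum_{l\ne a,b}w_lZ_l$ has the sign of $w'_a$ and modulus at least $c_1(\sum_{l\ne a,b}w_l^2)^{1/2}$. This follows by conditioning on the $|Z_l|$ and applying the Paley–Zygmund inequality to the signs.

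On both events, $|w'\cdot Z|\ge c_2|w'|$, where we may take $c_2\le c_0$. Choosing $c_0t=c_2|w'|/2$ gives $\mathbb E|w\cdot Z|\ge\alpha G+c_3|w'|^2$. Hence (8) holds for small $\kappa$. It is unchanged when the noise is rescaled.

Now condition on $Z=z$. After normalization, the noise acts on $x$ by the affine map
$$\frac{x+nz/N}{1+\sum_i z_i/N}=x+\frac nNY_z(x)+O(N^{-2}),\qquad Y_z=\sum_i z_id_i.$$
Let $A_a$ be the cells of $g$. Test the difference quotients of their indicators against smooth compactly supported functions, and then apply Fatou's lemma in $z$. This gives
$$\liminf_N NP_e^M(g,N)\ge\frac n2\sum_a\mathbb E\,|Y_Z\cdot\nabla\mathbf 1_{A_a}|(\Omega),$$
where the right side involves total variations of distributions.

Suppose it is finite. The vectors $z$ for which all these variations are finite form a linear subspace of probability one, which must be $\mathbb R^k$. So the cells have finite perimeter. On an interface, $Y_z\cdot\nu=z\cdot w$, where $w=\nu-(\nu\cdot x/n)\mathbf 1$. Since $\phi(w)\ge\phi(\nu)$, the lower bound follows from (8).

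The interfaces $\Sigma_{ab}$ of $g^*$ are flat and have total area $1/\sqrt2$. Given $z$, its error rate is
$$\frac nN\sum_{a<b}\lambda(\Sigma_{ab})\frac{|z_a-z_b|}{\sqrt2}+O(N^{-2}).$$
It is also at most $|z|/N$ times a constant depending on $k$. Dominated convergence gives the limit $nG/2$. ∎

*Remark:* Give the cell $A_a$ the index $a$. Then (6) becomes $\mathcal P=1+\mathcal E-\sum_a\mu_a(A_a)$. The hypothesis of [12] removes the last term. Without it, the volumes must be used: moving the common vertex of the Voronoi cells outside $\Omega$ can give $\mathcal E=0$ and $\mathcal P<1$.

Our plan is to show that a balanced partition with $\mathcal P\le1$ and $\mathcal E>0$ can be renumbered to have smaller excess. Subsection D isolates the parts of the cells that touch their own facets. Subsection B gives these parts new indices, and Subsection C shows that different cells can hardly share an index.

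### B. Decomposition of Small Sets

A small set can be divided cheaply according to which coordinates are large. The statement is in the spirit of the Friedgut–Bourgain theorem [17]. The proof uses Gaussian smoothing as in [18], and the Hellinger increments of a likelihood ratio as in [19].

**Lemma 1.** *For each $\eta\in(0,1/10]$ there is a $p(\eta)>0$, independent of $k$, with the following property. Every $B\subset\Omega$ of finite perimeter with $\mu(B)\le p(\eta)$ has a partition into sets $B_S$, $S\subset[k]$, such that*

(a) $\mu(B_\emptyset)+\sum_S\lambda(\partial B_S\setminus\partial B)\le\eta\|B\|$;

(b) *on $B_S$, we have $x_j\ge|S|/\eta$ for $j\in S$, and $x_l\le\eta n$ for $l\notin S$.*

*Proof.* It suffices to obtain (a) with $C\eta$ in place of $\eta$. To discard a set means to put it in $B_\emptyset$.

*Step 1: Atypical profiles.* Cut $B$ according to $S(x)=\{l:x_l>\vartheta|x|\}$, where $\vartheta\in[\eta/2,\eta]$. At most $4/\eta^2$ of the ratios $x_l/|x|$ exceed $\eta/2$, and each has gradient at most $2/\sqrt k$. For some $\vartheta$, the cuts therefore have area at most $C\eta^{-3}k^{-1/2}\mu(B)$. Put each point with $S(x)\ne\emptyset$ in $B_{S(x)}$. These points satisfy (b), and all remaining points have $\max x\le\eta|x|\le\eta n$.

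Cut the remainder along a level of $|x|$ in $[\sqrt{3k},2\sqrt k]$, with area at most $Ck^{-1/2}\mu(B)$. On the outer part, consider $Y=Y_\psi$ with $\psi(t)=t^2$. Its coordinates are $x_l(x_l-|x|^2/n)$. Thus $|Y|\le\eta|x|^2$, and $x\cdot Y\ge0$ by Cauchy–Schwarz. By (4), $\operatorname{div}Y\le-|x|^2/3$.

The field $Y/|x|^2$ therefore has norm at most $\eta$ and divergence at most $-1/3$. By (1), the outer part has measure at most $C\eta\|B\|$, and we discard it. Call the inner part $B'$, and assume $p=\mu(B')>0$.

*Step 2: Smoothing.* Let $X\sim\mu$, and let $W$ be an independent standard Gaussian vector in $\mathbf 1^\perp$. Define
$$\pi(y)=\Pr[X\in B'\mid X+\eta W=y],\qquad h(x)=\mathbb E\,\pi(x+\eta W).$$
Then $\int h\,d\mu=p$. Differentiating the Gaussian kernel gives $|\nabla h|^2\le h/\eta^2$.

Let $\Phi$ be the standard normal distribution function. We use two facts from [20]. First, for a Gaussian average $h$ of a $[0,1]$-valued function at scale $\eta$, the function $\Phi^{-1}(h)$ is $1/\eta$-Lipschitz. Second, under a Gaussian of covariance $\eta^2I$ conditioned on a convex set, a set of probability $\pi$ has weighted perimeter at least $\pi(1-\pi)/\eta$.

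Apply the second fact to the conditional law of $X$, and average. This gives
$$\int_{B'}(1-h)\,d\mu=\mathbb E[\pi(1-\pi)]\le\eta\operatorname{Per}(B').$$
Cut $B'$ along a level of $\Phi^{-1}(h)$ in $[-\eta^{-2},0]$, with area at most $\eta p$. Discard the lower part, whose measure is at most $2\eta\operatorname{Per}(B')$. On the remaining set $B''$, we have $h\ge h_0:=\Phi(-\eta^{-2})$.

*Step 3: A likelihood ratio.* Let $y_1,\dots,y_k$ be independent standard exponential variables. Write $y=\varrho x$ with $\varrho=\sum_iy_i/n$. Then $x\sim\mu$ is independent of $\varrho$. Put
$$f(y)=h(x)\min\{1,(3-|x|/\sqrt k)_+\},\qquad F=\frac{f^2+p}{\mathbb E(f^2+p)}.$$
Let $\mathbb Q$ have density $F$ with respect to the law of $y$. When $x\in B''$, we have $F\ge h_0^2/(2p)$. When $|x|\le3\sqrt k$, the map $y\mapsto x$ has derivative of norm at most $C/\varrho$. Hence
$$I:=\mathbb E_{\mathbb Q}|\nabla\ln F|^2\le\frac4p\,\mathbb E|\nabla f|^2\le C\eta^{-2}.$$

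Let $F_j=\mathbb E[F\mid y_1,\dots,y_j]$, $L_j=\ln F_j$ and $R_j=F_j/F_{j-1}$. For $i\le j$,
$$\partial_iL_j=\mathbb E_{\mathbb Q}[\partial_i\ln F\mid y_1,\dots,y_j].$$
Put $\iota_j=\mathbb E_{\mathbb Q}[(\partial_jL_j)^2\mid y_1,\dots,y_{j-1}]$. The inequalities of Doob and Jensen give
$$\mathbb E_{\mathbb Q}\max_j|\nabla L_j|\le2\sqrt I,\qquad \mathbb E_{\mathbb Q}\sum_j\iota_j\le I. \tag{9}$$

Let $\mathbb E_j$ integrate $y_j$ against the exponential law. Then $\mathbb E_jR_j=1$ and $\iota_j=4\mathbb E_j(\partial_j\sqrt{R_j})^2$. For any $\Lambda>0$,
$$\mathbb E_j(\sqrt{R_j}-1)^2\le2\iota_j,\qquad \sqrt{R_j}\le1+e^{2\Lambda}\sqrt{\iota_j}\quad\text{if }y_j\le2\Lambda. \tag{10}$$
The first bound follows from the exponential Poincaré inequality $\operatorname{Var}\varphi\le4\mathbb E(\varphi')^2$ [21]. The second follows from $|\varphi(t)-\mathbb E\varphi|\le e^t\mathbb E|\varphi'|$.

Call $j$ a *leap* if $R_j>4$ and $y_j>2\Lambda$. Since $R\le4(\sqrt R-1)^2$ for $R>4$, the number $H$ of leaps satisfies $\mathbb E_{\mathbb Q}H\le8I$. The other increments of $L_j$ are of two types.

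- Under $\mathbb Q$, the terms $\mathbf 1_{\{R_j\le4\}}\ln R_j$ have conditional second moment $O(\iota_j)$ by (10). Their conditional mean is
$$\mathbb E_j[R_j\ln R_j-R_j+1;\,R_j\le4]-\mathbb E_j[R_j-1;\,R_j>4],$$
which is also $O(\iota_j)$. By Doob's inequality, their largest absolute partial sum has expectation at most $C(I+\sqrt I)$.
- If $R_j>4$ and $y_j\le2\Lambda$, then (10) gives $e^{2\Lambda}\sqrt{\iota_j}>1$. Hence $0<\ln R_j\le2e^{4\Lambda}\iota_j$.

Let $J_j$ be the sum of $\ln R_i$ over the leaps $i\le j$, and put $\Xi=\max_j|L_j-J_j|$. We have shown that $\mathbb E_{\mathbb Q}\Xi$ is bounded in terms of $\eta$ and $\Lambda$.

*Step 4: Choosing a coordinate.* Let $b$ be uniform on $(0,b_0)$, where $b_0=\ln(h_0^2/(2p))$. Define
$$V_j=\min\Big\{y_j,\ L_j-b,\ b-\max_{0\le i<j}L_i\Big\},\qquad V=\max_jV_j.$$
At each point at most one $V_j$ is positive, and $|\nabla V|\le1+\max_j|\nabla L_j|$.

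Suppose $x\in B''$, so that $L_k\ge b_0$. The sequence $J_j$ is nondecreasing and takes $H+1$ values. If $b$ is farther than $\Xi+2\Lambda$ from all of them, the sequence crosses $b$ at a leap $j$, and $V_j>2\Lambda$. Therefore, averaged over $b$,
$$\mathbb Q(x\in B'',\,V\le2\Lambda)\le\mathbb E_{\mathbb Q}\min\Big\{1,\frac{2(H+1)(\Xi+2\Lambda)}{b_0}\Big\}.$$
By Markov's inequality for $H$ and $\Xi$, this tends to zero with $p$, uniformly in $k$ and $B$.

Using (9), choose $\Lambda\ge2/\eta$ large and then $p(\eta)$ small, so that for some $b$,
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\{V\le2\Lambda\}}+|\nabla V|/\Lambda;\ x\in B''\big]\le\eta h_0^2.$$
Under the original law of $y$, the same expectation is at most $2\eta p$. Since $\Pr[\varrho\le2]\ge1/2$, we can fix a value $\varrho\le2$ for which its conditional value is at most $4\eta p$.

Cut $B''$ along a level $w\in[\Lambda,2\Lambda]$ of $x\mapsto V(\varrho x)$, with area at most $8\eta p$. Put the points with $V_j(\varrho x)>w$ in $B_{\{j\}}$. They satisfy $x_j\ge\Lambda/2\ge1/\eta$. The other points have measure at most $4\eta p$, and we discard them. ∎

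### C. Cross Sections of a Cell

Fix $j$, and put
$$\rho=1-x_j/n,\qquad s=s_j(x)=-(n-1)\ln\rho.$$
Multiplying the other coordinates by $(n-1)/(n\rho)$ identifies each level set of $s$ with $\Omega'$, the version of $\Omega$ with $k-1$ coordinates. For a set $B$ of finite perimeter, let $B^s\subset\Omega'$ be its section, and let $m(s)$ be the probability of this section. We take $m$ right continuous, also at $0$. Define
$$w_j(B)=\int_0^\infty m(s)e^{-s}\,ds.$$
Since $\mu(B)=\frac n{n-1}\int m\rho\,e^{-s}ds$, we have
$$\tfrac12\mu(B)\le w_j(B)\le2\mu(B)+2^{1-n}. \tag{11}$$
The last term is not needed if $x_j\le n/2$ on $B$.

Let $\mathcal A$ and $\mathcal D$ be the images under $s$ of the measures $\lambda$ and $t_j^2\lambda$ on $\partial B$.

**Lemma 2.** *For each $K\ge1$ there are $p_K\in(0,1/3]$ and $C_K$, independent of $k$, such that, as measures on $(0,\infty)$,*
$$\tfrac12\,d\mathcal A\le e^{-s}dm+3\,d\mathcal D, \tag{12}$$
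$$c\min\{m,1-m\}\,e^{-s}ds\le e^{-s}dm+3\,d\mathcal D, \tag{13}$$
$$Km\mathbf 1_{\{m\le p_K\}}\,e^{-s}ds\le e^{-s}dm+C_K\,d\mathcal D. \tag{14}$$

*Proof.* We have $|d_j|\le\sqrt2\rho$ and $d_j\cdot r_{jl}\ge\rho/\sqrt2$. Hence
$$\frac{d_j\cdot\nu}{\rho}\ge\frac1{\sqrt2}-\sqrt2\,t_j\ge\frac12-3t_j^2. \tag{15}$$
The field $e^sd_j/\rho=\rho^{-n}d_j$ has divergence zero. Multiply it by a test function of $s$ and apply (1). This shows that $e^{-s}dm$ is the image of the measure $\rho^{-1}(d_j\cdot\nu)\lambda$ on $\partial B$. So (15) gives (12).

Let $\nu'$ be the projection of $\nu$ onto the directions of a section, and use primes for measures on $\Omega'$. For a nonnegative, continuous and positively homogeneous $\Psi$, the slicing formula says that
$$\Big(\int_{\partial B^s}\Psi(\nu_{B^s})\,d\lambda'\Big)e^{-s}ds \tag{16}$$
is the image of $\Psi(\nu')\lambda$ on $\partial B$. Indeed, $x_j$ has density $e^{-s}$, and both the scale of the section and $dx_j/ds$ equal $n\rho/(n-1)$. In particular, $\operatorname{Per}'(B^s)e^{-s}ds\le d\mathcal A$. Now (2) and (12) give (13).

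Put $\eta=1/(16K)$, and apply Lemma 1 to a section with $m(s)\le p(\eta)$. On the piece with label $S\ne\emptyset$, use the field
$$Y(y)=\frac{\sum_{l\in S}y_le_l}{\sum_{l\in S}y_l}-\frac y{n-1}.$$
It has no facet terms, and $|Y|\le\sqrt2$. By Lemma 1(b), its coordinates are at least $-\eta$, and
$$-\operatorname{div}Y=1-\frac{|S|-1}{\sum_{l\in S}y_l}\ge1-\eta.$$
Let $\Psi$ be the support function of
$$\Big\{Y:Y_j=0,\ \sum_lY_l=0,\ |Y|\le\sqrt2,\ \min Y\ge-\eta\Big\}.$$
Summing (1) over the pieces and using Lemma 1(a), we obtain
$$\tfrac12m(s)\le\int_{\partial B^s}\Psi(\nu_{B^s})\,d\lambda'+2\eta\operatorname{Per}'(B^s).$$
Since $\Psi(r_{jl})\le\eta$, we have $\Psi(\nu')=\Psi(\nu)\le\eta+\sqrt2t_j\le2\eta+t_j^2/\eta$. By (16), on $\{m\le p(\eta)\}$,
$$\tfrac12me^{-s}ds\le4\eta\,d\mathcal A+\eta^{-1}d\mathcal D.$$
Combining this with (12) gives (14). ∎

**Lemma 3.** *For disjoint sets $B,B'$ of finite perimeter,*
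$$\operatorname{Per}(B)\le2w_j(B)+6D_j(B), \tag{17}$$
$$\min\{w_j(B),w_j(B')\}\le C\big(D_j(B)+D_j(B')\big). \tag{18}$$

*Proof.* Write $w=w_j(B)$ and $D=D_j(B)$. Integration by parts gives $\int e^{-s}dm\le w$, so (12) implies (17).

Let $\alpha=\inf\{s:m(s)>p_2\}$ and $\beta=\inf\{s:m(s)>2/3\}$, with $\inf\emptyset=\infty$. Integrating (14) with $K=2$ gives $w\le2e^{-\alpha}+CD$.

Put $L=2/(cp_2)$, with $c$ from (13). Suppose $\alpha<\infty$ and $3e^{\alpha+L}D\le p_2/2$. By (13), on $[\alpha,\alpha+L]$,
$$m(s)\ge\frac{p_2}2+c\int_\alpha^s\min\{m,1-m\}.$$
This forces $m$ to exceed $2/3$ in that interval, so $\beta\le\alpha+L$. If the supposition fails, then $e^{-\alpha}\le CD$. In either case,
$$w\le C(e^{-\beta}+D).$$

Define $\beta'$ in the same way for $B'$, and assume $\beta\le\beta'$. If $\beta'=\infty$, then $w_j(B')\le CD_j(B')$. Otherwise, disjointness gives $m(\beta')\le1/3$, while $m(\beta)\ge2/3$. By (12), this decrease requires $3e^{\beta'}D\ge1/3$. Hence $w_j(B')\le C(D+D_j(B'))$. ∎

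### D. Profiles with an Unpopular Outcome

In this subsection, $A_1,\dots,A_k$ is a partition of finite cost with $\mu(A_a)=1/k$. The cell $A_a$ has index $a$, and $\mathcal E$ is the excess. For $x\in A_a$, write
$$x_g=x_a,\qquad u(x)=\max x-x_a.$$
Thus $u$ measures how far the chosen ranking is from being the most frequent ballot.

We first bound the probability that $u$ is large, allowing a loss that depends on $k$. The argument uses canonical paths [22], with an interpolation modeled on the Maurey–Pisier rotation [23].

**Lemma 4.** *There is a constant $C_1$ such that, for all $T\ge4\ln k$,*
$$\mu(u>1/4,\ x_g\le n/4,\ \max x\le T)\le e^{C_1T}\mathcal E.$$

*Proof. Step 1: Paths.* Fix $S\subset[k]$, and let $A_S=\bigcup_{a\in S}A_a$. Consider a finite measure on paths $X:[0,1]\to\Omega$ such that the law of each $X(t)$ is at most $\Gamma\mu$. Suppose the velocities satisfy
$$|\dot X|\le k^2,\qquad \dot X_a-\dot X_b\ge0.01\quad(a\in S,\ b\notin S). \tag{19}$$
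We claim that the paths starting in $A_S$ and ending outside it have measure at most $C\Gamma k^4\mathcal E$.

Let $\Psi(\nu)$ be the supremum of $(-w\cdot\nu)_+$ over the velocities $w$ allowed by (19). For smooth $f$, the integral of $(f(X(0))-f(X(1)))_+$ is at most $\Gamma\int\Psi(\nabla f)\,d\mu$. By strict approximation and Reshetnyak's continuity theorem [14], this extends to $f=\mathbf 1_{A_S}$. On the interface between $a\in S$ and $b\notin S$,
$$\Psi(\nu)\le\big(k^2|\nu-r_{ab}|-1/200\big)_+\le50k^4|\nu-r_{ab}|^2.$$
The claim follows from Proposition 1.

*Step 2: Comparing two rankings.* Fix $a\ne j$, and put
$$U=A_a\cap\{x_j-x_a>1/4,\ x_a\le n/4,\ \max x\le T\},$$
$$U'=A_j\cap\{x_j-x_a<1/8,\ \max x\le4\ln k\}.$$
We show that
$$\min\{\mu(U),\mu(U')\}\le e^{CT}\mathcal E. \tag{20}$$
We construct a probability measure $Q$ on $\{0.16\le x_j-x_a\le0.2\}$, and join the points of $U$ and $U'$ to an independent sample from $Q$. The paths satisfy (19) with $S=\{a\}$ and $S=\{j\}$, respectively, and have $\Gamma\le e^{CT}$. One of $Q(A_a)$ and $Q(A_j)$ is at most $1/2$, so Step 1 then gives (20).

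The pair $(x_a,x_j)$ will move linearly. This already ensures the required difference between these two velocities.

If $T>n/200$, let $Q$ be $\mu$ conditioned on the above strip, on $x_a\in[n/3,n/3+1]$, and on $x_l\le n/20$ for $l\ne a,j$. This event has probability at least $e^{-Cn}$. Straight paths satisfy (19), with $\Gamma\le2^ne^{Cn}$.

Now let $T\le n/200$. Write the other coordinates as $r\omega$, where $r=n-x_a-x_j$. Under $\mu$, the probability vector $\omega$ is uniform and independent of $(x_a,x_j)$. This pair has density
$$\tfrac{n-1}{n}(r/n)^{n-2}. \tag{21}$$
The density is at most $1$, and is at least $\frac12e^{-2(x_a+x_j)}$ when $r\ge n/2$.

Under $Q$, take the pair uniform on the part of the strip where $x_a\in[42T,42T+1]$. Independently, take $\omega$ uniform conditioned on $\max\omega\le2T/n$, an event of probability at least $1/2$. The starting points also satisfy $\max\omega\le2T/n$.

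Write the initial and final values of $\omega_l$ as $|z_l|^2$ and $|z'_l|^2$, where $z,z'\in\mathbb C^{k-2}$ have independent uniform phases. Change the sign of $z'$ if needed, so that $\operatorname{Re}\langle z,z'\rangle\ge0$. Put
$$z(t)=(1-t)z+tz',\qquad \omega_l(t)=|z_l(t)|^2/|z(t)|^2.$$
Since $|z(t)|^2\ge1/2$ and $|z_l(t)|^2\le2T/n$, differentiation gives $|\dot\omega_l|\le40T/n$. As $r$ decreases, $\dot x_l\le40T$ for $l\ne a,j$, whereas $\dot x_a,\dot x_j\ge41T$. Thus (19) holds.

Without the restrictions on its endpoints, $\omega(t)$ is uniform by unitary invariance, and is independent of the pair. The pair is a convex combination of independent vectors with bounded densities, so its density is bounded. Restricting the endpoints only decreases the law, apart from a normalizing factor of at most $2$. Since $x_a+x_j\le85T$ along the paths, (21) gives $\Gamma\le e^{CT}$. This proves (20).

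*Step 3: Equal volumes.* We show that
$$\mu(U')+\mathcal E\ge k^{-C}. \tag{22}$$
Start from $\mu$ restricted to $(A_j\cap\{\max x\le3\ln k\})\setminus U'$. This set has measure at least $k^{-1}-k^{-2}-\mu(U')$. On it, $(x_a,x_j)=(\alpha,\beta)$ with $\beta-\alpha\ge1/8$. Keep $\omega$ fixed, take $\xi$ uniform on $[0.01,0.04]$, and move the pair along two segments:
$$(\alpha,\beta)\longrightarrow(\beta-0.08,\ \beta+\xi)\longrightarrow(\beta-0.06,\ \alpha).$$

At each time, the pair is an affine function of $(\alpha,\beta,\xi)$ with a $2\times2$ minor of modulus at least $1/4$. Its density is therefore at most $C\ln k$, and (21) gives $\Gamma\le k^C$.

The first segment satisfies (19) with $S=\{a,j\}$. If its endpoint is in $A_j$, then it is in $U'$. The second segment satisfies (19) with $S=\{a\}$, because the coordinates other than $a,j$ have speed $O(\ln^2k/k)$. Hence all paths end in $A_a$, apart from a set of measure $k^C(\mu(U')+\mathcal E)$.

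The map from the initial point to the final point is injective and does not depend on $\xi$. It increases $r$ by $0.06$, so by (21) it expands measure by a factor of at least $1.05$. Therefore
$$k^{-1}=\mu(A_a)\ge1.05\big(k^{-1}-k^{-2}-k^C(\mu(U')+\mathcal E)\big),$$
which proves (22).

If the minimum in (20) is $\mu(U')$, then (22) gives $1\le e^{CT}\mathcal E$. So $\mu(U)\le e^{CT}\mathcal E$ in both cases. Summing over $a$ and $j$ completes the proof. ∎

Put $\ell=(\ln k)/40$. Near the center of the simplex, the loss in Lemma 4 can be turned into a gain.

**Lemma 5.** $\mu(u>3/8,\ \max x<4\ell-1)\le Ck^{-1/3}\mathcal E$.

*Proof.* Take $\psi(t)=e^t-1$. On $\{\max x\le4\ell\}$, we have $|Y_\psi|\le k^{2/3}$, and (4) gives
$$\operatorname{div}Y_\psi=k-\frac1n\sum_lx_le^{x_l}\ge k/2.$$
Let $0\le\chi\le1$ be Lipschitz and supported in this region. Applying (1) to $\chi Y_\psi$ gives
$$\int_{A_a}\chi\,d\mu\le2k^{-1/3}\Big(\int_{\partial A_a}\chi\,d\lambda+\int_{A_a}|\nabla\chi|\,d\mu\Big).$$
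Applying (1) to $\chi d_a$ and using (15) gives
$$\int_{\partial A_a}\chi\,d\lambda\le C\int_{A_a}(\chi+|\nabla\chi|)\,d\mu+CD_a(A_a).$$

Fix an integer $J\ge12C_1+1$. For $0\le i\le J$, put
$$O_i=\{u>1/4+i/(8J),\ \max x<4\ell-i/J\}.$$
For each $a$, choose $\chi$ as a function of $\max x-x_a$ and $\max x$, equal to $1$ on $A_a\cap O_{i+1}$ and to $0$ on $A_a\setminus O_i$, with $|\nabla\chi|\le C$. Summing over $a$ and using (7), we obtain
$$\mu(O_{i+1})\le Ck^{-1/3}(\mu(O_i)+\mathcal E).$$
Lemma 4 gives $\mu(O_0)\le k^{4C_1}\mathcal E$. Iterating $J$ times proves the claim. ∎

**Lemma 6.** *There are sets $B_a\subset A_a$ such that $x_a\ge1/4$ on $A_a\setminus B_a$, and*
$$\sum_a\|B_a\|\le C\mathcal E,\qquad \sum_a\lambda(\partial B_a\setminus\partial A_a)\le\frac{C\mathcal E}{\ln k}.$$

*Proof.* Fix $K=400(C_1+1)$. Let $\theta(s)=e^{-K(s-2\ell)_+/2}$ for $s\le n/5$, and $\theta(s)=0$ otherwise. Note that $s_a\ge x_a-1$, and that $s_a\le n/5$ implies $x_a\le n/4$. We first claim that
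$$\sum_a\int_{A_a\cap\{3/8<u<1/2\}}\theta(s_a)\,d\mu\le Ck^{-1/3}\mathcal E.$$
Lemma 5 covers the points with $\max x<4\ell-1$. On a layer $T\le\max x<T+1$ with $T\ge4\ell-1$, the integrand is at most $e^{-KT/6}$. By Lemma 4, it is nonzero on a set of measure at most $e^{50C_1T}\mathcal E$. Summing over the layers proves the claim.

By the coarea formula, we can choose $\tau\in(3/8,1/2)$ so that the sets $W_a=A_a\cap\{u>\tau\}$ have finite perimeter and satisfy
$$\sum_a\int_{\partial W_a\setminus\partial A_a}\theta(s_a)\,d\lambda\le Ck^{-1/3}\mathcal E. \tag{23}$$
Let $m_a$ and $\mathcal D_a$ be the objects of Lemma 2 for $W_a$ and the coordinate $a$. By (7) and (23), $\sum_a\int\theta\,d\mathcal D_a\le C\mathcal E$. We prove that
$$\sum_a\int_0^{2\ell}m_ae^{-s}ds\le C\mathcal E. \tag{24}$$

By (11), $w_a(A_a)\le3/k$. So the indices with $D_a(A_a)\ge1/k$ contribute at most $C\mathcal E$ to (24).

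Consider any other index. At some point of $[3\ell,3\ell+1]$, the section of $A_a$ has probability at most $3e^{3\ell+1}/k$. By (12), all earlier sections have probability at most $6e^{3\ell+1}/k<p_K$. Hence $m_a\le p_K$ on $[0,3\ell]$.

For these indices, multiply (14) by $\theta$ and integrate by parts up to $s_*\in[n/6,n/5]$. Since $|\theta'|\le K\theta/2$,
$$\Big(\frac K2-1\Big)\int_0^{s_*}m_a\theta e^{-s}ds\le\theta(s_*)e^{-s_*}m_a(s_*)+C\int\theta\,d\mathcal D_a+K\int_{3\ell}^{n/5}\mathbf 1_{\{m_a>p_K\}}\theta e^{-s}ds.$$
We bound the sums over $a$ of the first and last terms on the right.

For the first, average over $s_*$ and apply Lemma 4 with $T=n$. For some $s_*$, the sum is at most $Ce^{-Kn/13}e^{C_1n}\mathcal E\le C\mathcal E$.

For the last, note that on $W_a$ the largest coordinate is not $x_a$. Given $x_a$, the probability that another coordinate exceeds $4\ln k$ is at most $k^{-2}$. Thus, when $m_a(s)>p_K$, the section of $W_a\cap\{\max x\le4\ln k\}$ has probability at least $p_K/2$. By Lemma 4, the sum is at most
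$$C\theta(3\ell)k^{4C_1}\mathcal E=Ck^{4C_1-K/80}\mathcal E\le C\mathcal E.$$
This proves (24).

Choose $s_0\in[\ell,2\ell]$ with $\sum_ae^{-s_0}m_a(s_0)\le C\mathcal E/\ell$, and put $B_a=W_a\cap\{s_a<s_0\}$. The cut at $s_0$ has area at most $e^{-s_0}m_a(s_0)$. Together with (23), this gives the second bound of the lemma. The first follows from (24) and from integrating (12) up to $s_0$. Finally, a point of $A_a\setminus B_a$ has either $s_a\ge\ell$ or $x_a\ge\max x-1/2\ge n/k-1/2$. ∎

### E. A Sharp Lower Bound on the Error Rate

**Theorem 1.** *For each $\kappa\in(0,1]$ there is a $k_0$ such that, for $k\ge k_0$, every partition of $\Omega$ into $k$ cells of equal volume has $\mathcal P\ge1$. Equality holds only for the Voronoi partition.*

*In particular, every partition of $\mathcal V$ into $k$ equal volumes has interface area at least $\frac{k-1}{\sqrt2}\operatorname{Vol}(\mathcal V)$ when $k$ is large.*

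*Proof.* Suppose $\mathcal P\le1$. Among the $k!$ ways of indexing the cells by $[k]$, choose one with the least excess $\mathcal E$. We show that $\mathcal E=0$. Let $\eta$ be a small constant, and let $k$ be large in terms of $\eta$. The constants $C$ below do not depend on $\eta$.

*Step 1: Refining the partition.* Take the sets $B_a$ from Lemma 6. They have measure at most $1/k$, so Lemma 1 applies to each. Put $U_{a0}=(B_a)_\emptyset$. For $j\in[k]$, let $U_{aj}$ be the union of the sets $(B_a)_S$ with $\min S=j$, together with $A_a\setminus B_a$ if $j=a$. Give $U_{aj}$ the index $j$.

The new interfaces have total area at most $C\eta\mathcal E$. The pieces of index $0$ have total measure at most $C\eta\mathcal E$. For $j\ne0$, we have $x_j\ge1/4$ on $U_{aj}$, so $\mu_j(U_{aj})=0$. Since $\mathcal P\le1$, equation (6) shows that the refined partition has excess $\widetilde{\mathcal E}\le C\eta\mathcal E$. By (7),
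$$\sum_a\sum_{j\ne0}D_j(U_{aj})+\sum_a\operatorname{Per}(U_{a0})\le C\eta\mathcal E. \tag{25}$$

*Step 2: Matching cells to indices.* For each $j\in[k]$, let $a(j)$ maximize $w_j(U_{aj})$. Divide the pieces of index $j$ into two groups whose total weights differ by at most this maximum. Apply (18) to the unions of the two groups. Summing over $j$ and using (25) gives
$$\sum_j\sum_{a\ne a(j)}w_j(U_{aj})\le C\eta\mathcal E. \tag{26}$$

Suppose the map $j\mapsto a(j)$ misses $r$ cells. These cells consist of pieces of index $0$ and pieces counted in (26). By (11), $r/k\le C\eta\mathcal E$. Change the map at $r$ places to obtain a bijection $\pi$. Every piece has $w_j(U_{aj})\le3/k$, so (26) still holds with $\pi(j)$ in place of $a(j)$.

Call the pieces $U_{\pi(j)j}$ *matched*. By (17) and (25), the unmatched pieces have total perimeter at most $C\eta\mathcal E$.

*Step 3: Renumbering.* Return to the original partition, and give $A_{\pi(j)}$ the index $j$. Between two matched pieces, the integrand (5) is the same as in the refined partition. These interfaces contribute at most $\widetilde{\mathcal E}$ to the new excess. The other interfaces have area at most $C\eta\mathcal E$, and the integrand is at most $2\sqrt2$.

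The new excess is therefore at most $C\eta\mathcal E$. Choose $\eta$ with $C\eta<1$. Since $\mathcal E$ was the least possible excess, $\mathcal E=0$.

*Step 4: Zero excess.* By Proposition 1, the normal pointing from $A_b$ into $A_a$ is $r_{ab}$ almost everywhere. Consider the field equal to $e_a-\mathbf 1/k$ on $A_a$. Its distributional derivative is symmetric and positive semidefinite. It is therefore the gradient of a convex function on $\Omega$, which must have the form $\max_a(x_a+c_a)$.

If the $c_a$ are not all equal, a cell with the largest $c_a$ contains its Voronoi cell and has strictly greater volume. This contradicts $\mu(A_a)=1/k$. Thus the partition is the Voronoi partition, whose cost is $1$.

The last statement is the case $\kappa=1$, rescaled to $\mathcal V$. ∎

**Theorem 2.** *For every noise law in Section II-C there is an $M_0$, independent of the scale of the noise, such that the following holds for $M\ge M_0$. Every balanced rule $g$, and in particular every neutral rule, satisfies*
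$$\liminf_{N\to\infty}NP_e^M(g,N)\ \ge\ \lim_{N\to\infty}NP_e^M(g^*,N)=\frac{M!-1}{2}\,\mathbb E|Z_1-Z_2|.$$
*The inequality is strict unless $g=\pi\circ g^*$ almost everywhere on $\mathcal V$, for a fixed permutation $\pi$ of the rankings.*

*Proof.* Apply Theorem 1 with the $\kappa$ of Proposition 2. ∎

*Remark:* For the Gaussian and Laplace mechanisms, the optimal error rates are asymptotic to
$$\frac{M!-1}{\epsilon N}\sqrt{\frac{2\ln(2/\delta)}{\pi}}\qquad\text{and}\qquad\frac{3(M!-1)}{4\epsilon N},$$
respectively. In both cases $M_0$ is an absolute constant. If an optimal rule follows every sufficiently unanimous electorate, then $\pi$ is the identity. For every $M\ge3$, inequality (2) gives $\mathcal P\ge c$, so the modal rule is always optimal up to a constant factor.

### F. Asymptotic Error Rate for Coarser Outcomes

A user may want only a winner or a short list. We now allow a rule to take values in any finite set. Proposition 2 holds for such rules with the same proof.

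**Theorem 3.** *For every noise law in Section II-C and every $\gamma>0$, there are $p>0$ and $M_1$ with the following property. If $M\ge M_1$ and each outcome of $g$ has probability at most $p$, then*
$$\liminf_{N\to\infty}NP_e^M(g,N)\ge(1-\gamma)\frac{M!-1}{2}\,\mathbb E|Z_1-Z_2|.$$

*Proof.* We may assume $\mathcal P\le1$, so that the cells satisfy $\sum_a\|A_a\|\le C$. Apply Lemma 1 to every cell. Give each piece the index $\min S$, or $0$ if $S=\emptyset$. By Proposition 1, the excess of this refinement is nonnegative and is at most $\mathcal P-1+C\eta$. Choose $\eta$ with $C\eta\le\gamma$, and apply Proposition 2. ∎

*Remark:* A neutral single-winner rule gives each outcome probability $1/M$. Hence, as $M\to\infty$, electing the top candidate of the modal ranking is optimal up to a factor $1+o(1)$.

## IV. Comparison with Positional Rules

We compare the optimum with the rules studied in [3], under Gaussian noise. A nonconstant positional rule divides the simplex by $\binom M2$ distinct hyperplanes through its center. Let $\beta$ be the unit normal of one of them, and let $p_D$ be the density of $\beta\cdot v$. Crossing two distinct hyperplanes has probability $O(N^{-2})$, so
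$$\lim_{N\to\infty}NP_e^M(g,N)=\binom M2\sigma\sqrt{2/\pi}\;p_D(0).$$

The density $p_D$ is even and log-concave, so it is largest at $0$. Its variance is $1/(k(k+1))$, which gives $p_D(0)\ge\sqrt{k(k+1)/12}$. Webb's bound on central sections [24] gives $p_D(0)\le n/\sqrt2$. Consequently, for every $M\ge3$,
$$\frac1{\sqrt6}\binom M2\ \le\ \lim_{N\to\infty}\frac{P_e^M(g,N)}{P_e^M(g^*,N)}\ \le\ \binom M2.$$

This accounts for each factor in the bound of [3]. The factor $\sqrt{\ln N}$ can be removed. The factor $M^2$ is necessary for positional rules, and the modal rule avoids it. The factor $M!$ is necessary for every neutral rule.

## V. Conclusions

We determined the most accurate neutral rule for a histogram released with independent symmetric noise, under uniformly distributed profiles, in the limit of many voters and for all sufficiently large numbers of candidates. The answer is the modal rule, because the Voronoi partition is the unique least-cost partition of the rank simplex into equal volumes. The lower bound concerns rules applied to this release, and does not restrict mechanisms designed for a particular rule. We expect Theorem 1 to hold in every dimension, but our proof requires the dimension to be large.

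## References

[1] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Theory of Cryptography*, 2006.

[2] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor, "Our data, ourselves: Privacy via distributed noise generation," in *EUROCRYPT*, 2006.

[3] S. Shang, T. Wang, P. Cuff, and S. Kulkarni, "The application of differential privacy for rank aggregation: Privacy and accuracy," arXiv:1409.6831, 2014.

[4] M. Hay, L. Elagina, and G. Miklau, "Differentially private rank aggregation," in *SIAM International Conference on Data Mining*, 2017.

[5] D. Alabi, B. Ghazi, R. Kumar, and P. Manurangsi, "Private rank aggregation in central and local models," in *AAAI*, 2022.

[6] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath, "Improved differentially private algorithms for rank aggregation," arXiv:2511.11319, 2025.

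[7] Q. Hillebrand, P. Manurangsi, V. Suppakitpaisarn, and P. Vajanopath, "Decisive margins in differentially private voting," arXiv:2608.18772, 2026.

[8] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: Invariance and optimality," *Annals of Mathematics*, vol. 171, 2010.

[9] S. Heilman, "Noise stability of ranked choice voting," arXiv preprint, 2022.

[10] E. Milman and J. Neeman, "The Gaussian double-bubble and multi-bubble conjectures," *Annals of Mathematics*, vol. 195, 2022.

[11] C. Lu, G. Wang, G. Wang, C. Xia, and X. Zhang, "Lévy–Gromov isoperimetric inequalities for clusters," arXiv:2612.38858, 2026.

[12] M. Mirzakhani and J. Vondrák, "Sperner's colorings and optimal partitioning of the simplex," in *A Journey Through Discrete Mathematics*, Springer, 2017; arXiv:1611.08339.

[13] I. Caragiannis, A. D. Procaccia, and N. Shah, "Modal ranking: A uniquely robust voting rule," in *AAAI*, 2014.

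[14] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[15] F. Barthe and P. Wolff, "Remarks on non-interacting conservative spin systems: The case of gamma distributions," *Stochastic Processes and their Applications*, vol. 119, 2009.

[16] G. Lawlor and F. Morgan, "Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms," *Pacific Journal of Mathematics*, vol. 166, 1994.

[17] E. Friedgut, with an appendix by J. Bourgain, "Sharp thresholds of graph properties, and the $k$-SAT problem," *Journal of the American Mathematical Society*, vol. 12, 1999.

[18] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

[19] Yu. M. Kabanov, R. Sh. Liptser, and A. N. Shiryaev, "On the question of absolute continuity and singularity of probability measures," *Mathematics of the USSR-Sbornik*, vol. 33, 1977.

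[20] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Inventiones Mathematicae*, vol. 123, 1996.

[21] S. Bobkov and M. Ledoux, "Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution," *Probability Theory and Related Fields*, vol. 107, 1997.

[22] M. Jerrum and A. Sinclair, "Approximating the permanent," *SIAM Journal on Computing*, vol. 18, 1989.

[23] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206, Springer, 1986.

[24] S. Webb, "Central slices of the regular simplex," *Geometriae Dedicata*, vol. 61, 1996.
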